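# Manifold Smoothing Noise Can Be Undone

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized manifold smoothing (Niazi et al., 2026) perturbs an input with Gaussian noise shaped by the covariance of its $k$ nearest training points. The resulting certificate is read as robustness to variation along the data manifold. We ask how much of the input this noise hides.

On every $m$-dimensional $C^1$ manifold that curves through all of $\mathbb R^d$, one noisy sample determines the clean input if and only if $k\le d-m$. Below this threshold, every labeling of the manifold, however irregular, can be certified with infinite radius at every noise level. If only $q$ principal directions are retained, the same conclusion holds for all $k$ on every connected analytic manifold spanning more than $2q^2(m+1)$ dimensions. For arbitrary data, we determine the large-radius limit of the best certified accuracy. For flat data with Gaussian noise in $d_0\gg k\log n$ directions, however faint, an arbitrarily large radius costs only an effective noise level of about $\sqrt{k/d_0}$.

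## 1 Introduction

Randomized smoothing (RS) certifies a prediction by showing that it survives noise (Lecuyer et al., 2019; Cohen et al., 2019). This constrains the predictor because the noise destroys information. Noisy copies of nearby inputs look alike, so no base classifier can confidently give them different labels.

Niazi et al. (2026) replace isotropic noise by noise with the local covariance of the data, and certify an ellipsoid with that covariance held fixed at the input. Their guarantee is correct as stated. Its intended meaning is stability under natural changes of the input. For the certificate to enforce this, the noise must make different points of the data manifold look alike. This leads to our question:

> *Does manifold noise hide where on the manifold the input lies, or can a base classifier remove it?*

We show that in high ambient dimension **the noise can be undone**. It is a combination of a few training points, and these points also leave traces in directions normal to the manifold. The traces reveal the combination, including its component along the manifold. Our contributions are:

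- **A sharp threshold for exact recovery.** With the full PCA basis, the noise can be removed exactly when $k$ is at most the codimension. Below this threshold every labeling can be perfectly certified. Above it, only labelings that are constant along the neighbor graph can be (Theorem 1).
- **Recovery for any number of neighbors.** With truncated PCA in high dimension, increasing $k$ never prevents recovery (Theorem 2).
- **The best certified accuracy on arbitrary data.** We identify its limit at large radii (Theorem 3), and bound its distance from the Bayes accuracy for noisy data (Theorem 4).

None of these results assumes that the manifold is generic.

## 2 Related Work

The question lies between the soundness of adaptive smoothing and the injectivity of projections.

**Input-dependent certification.** A certificate computed with frozen noise parameters can fail for the classifier that recomputes them. Alfarra et al. (2022) and Eiras et al. (2022) address this by storing earlier certificates. Súkeník et al. (2022) show how slowly a scalar variance must vary for Neyman–Pearson certification to work. Lyu et al. (2024) and Sun et al. (2026) obtain sound adaptive methods by also smoothing the choice of noise. These works show that a frozen certificate can mislead. They do not determine which predictors can earn one.

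**Certified radius as a metric.** Sun et al. (2025) show that a constant classifier can have an arbitrarily large average certified radius. Its certified accuracy is only the frequency of one class. Under manifold smoothing, we obtain infinite radius together with the Bayes accuracy.

**Removing noise.** Salman et al. (2020) place a denoiser before the base classifier. With isotropic noise, denoising cannot be exact. The idea that known images mixed into an input can be identified and subtracted appears in the attack of Carlini et al. (2021) on InstaHide.

**Injective projections.** Almost every linear projection to more than $m$ dimensions is almost surely injective on an $m$-dimensional set (Alberti et al., 2019; Barański et al., 2020). This does not cover the subspaces spanned by data, which in high dimension form a null set of the Grassmannian. Closer is the generalized trisecant lemma: the span of $k\le d-m$ general points of an irreducible nondegenerate $m$-dimensional variety in $\mathbb P^d$ contains no other point of it (Chiantini & Ciliberto, 2002; Ranestad et al., 2024). Our proof of Theorem 1(a) borrows the classical method of differentiating an incidence relation.

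**Summary.** Earlier work gives failures of individual certificates, and injectivity for generic projections. We prove injectivity for the subspaces that local PCA actually produces, without knowing the neighbor set, and deduce that the certificate excludes no labeling.

## 3 Denoisers for Manifold Smoothing

### 3.1 Notation

Let $x_1,\dots,x_n\in\mathbb R^d$ be the training inputs, $\mathcal Y=\{1,\dots,C\}$ the labels, and $2\le k\le n$. The set $N_k(x)$ indexes the $k$ training inputs nearest to $x$, with ties broken by index. For an index set $S$, the sample covariance $\Sigma_S$ has range

$$V_S=\Big\{\sum_{j\in S}c_jx_j:\ \sum_{j\in S}c_j=0\Big\}.$$

For $1\le q<k$, let $\Sigma_S^{(q)}$ be its truncation to the $q$ leading principal directions, with range $V_S^{(q)}$. The noise at $x$ is

$$\delta_x\sim\mathcal N(0,\sigma^2\Sigma_x),\qquad \Sigma_x=\Sigma^{(q)}_{N_k(x)}.$$

The *full basis* is the case $\Sigma_x=\Sigma_{N_k(x)}$. We write $V_x$ for the range of $\Sigma_x$, and $\|v\|_x^2=v^\top\Sigma_x^+v$ for $v\in V_x$.

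For a base classifier $f$, let $g_x(z)=\arg\max_c\Pr[f(z+\delta_x)=c]$. The prediction at $x$ is $g(x)=g_x(x)$. If $p_A(x)\ge p_B(x)$ are the two largest class probabilities of $f(x+\delta_x)$, the certified radius is

$$r(x)=\frac\sigma2\big(\Phi^{-1}(p_A(x))-\Phi^{-1}(p_B(x))\big)\in[0,\infty].$$

The guarantee of Niazi et al., which is that of Cohen et al. in whitened coordinates, reads

$$g_x(z)=g(x)\qquad\text{whenever } z-x\in V_x\text{ and }\|z-x\|_x<r(x).\tag{1}$$

All classifiers, labelings and tie-breaking rules are Borel.

### 3.2 Data on a manifold

Let $\mathcal M\subset\mathbb R^d$ be an embedded $C^1$ manifold of dimension $1\le m<d$, with tangent spaces $T_x$. The training inputs are drawn independently from a law $\nu$ with a positive density on $\mathcal M$. The *spanning dimension* is

$$d_*=\min\big\{\dim L:\ L\text{ a linear subspace with }\nu\{x:T_x\subset L\}>0\big\}.$$

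It counts the directions through which the manifold curves. For connected real-analytic $\mathcal M$, it is the dimension of the affine hull (Lemma A.1).

A **denoiser** is a Borel map $\Pi:\mathbb R^d\to\mathcal M$ that fixes $\mathcal M$ pointwise and satisfies

$$\Pr[\Pi(x+\delta_x)=x]=1\qquad\text{for $\nu$-almost every $x$ and every }\sigma>0.$$

It may depend on the training set, but it is not told $N_k(x)$.

A labeling $h:\mathcal M\to\mathcal Y$ is **perfectly certified** by $f$ if $\Pr[f(x+\delta_x)=h(x)]=1$ for almost every $x$. Then $g=h$ and $r=\infty$ almost everywhere, and every Monte Carlo sample votes for $h(x)$. If a denoiser exists, every labeling $h$ is perfectly certified by $h\circ\Pi$.

## 4 Theoretical Results

We treat four settings: (i) curved manifolds, (ii) truncated PCA with many neighbors, (iii) arbitrary data, and (iv) data with ambient noise. The proofs are in App. A.

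### 4.1 Curved Manifolds

**Exact recovery.** *How many neighbors does it take to hide the input?*

**Theorem 1 (Threshold for exact recovery).**

*(a) If $k\le d_*-m$, then for every $q$ a denoiser exists almost surely. Hence every labeling can be perfectly certified.*

*(b) Suppose that $d_*=d$, that the full basis is used, and that $k>d-m$. Then almost surely no denoiser exists. Moreover, for each fixed labeling $h$, almost surely $h$ can be perfectly certified only if $h(x_i)=h(x_j)$ for all $i$ and all $j\in N_k(x_i)$.*

Part (a) holds for any rule that selects $k$ training points, including approximate search. The CelebA experiments of Niazi et al. have $k=500$ and $d=150{,}528$. There, part (a) needs the manifold to curve through only $m+500$ dimensions.

**Certified but nowhere stable.** Change the Bayes classifier on a set of mass at most $\varepsilon$, so that every class has positive mass in every nonempty open subset of $\mathcal M$. Below the threshold, this labeling has certified accuracy within $\varepsilon$ of the Bayes accuracy at every radius. Yet each prediction is overturned by arbitrarily small moves along the manifold.

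**Training with the noise.** The base classifier need not be malicious. Suppose that a denoiser exists and that the Bayes label $h^*$ is almost everywhere unique. The least possible error on noisy inputs is then the clean Bayes error, which $h^*\circ\Pi$ attains. So every minimizer of the noisy error perfectly certifies $h^*$.

> **Takeaway.** With at most $d_*-m$ neighbors, the certificate places no constraint on predictions along the manifold.

### 4.2 Truncated PCA

**Many neighbors.** *Does a better estimate of the tangent space help?* The convergence theory of Niazi et al. retains $m$ directions and lets $k$ grow, which eventually leaves the range of Theorem 1(a).

**Theorem 2 (Recovery for every neighborhood size).** *Let $\mathcal M$ be connected and real analytic, with $d_*>2q^2(m+1)$. Then for every $k>q$ a denoiser exists almost surely.*

For $q=m$ and $d_*=150{,}528$, this covers all $m\le41$.

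The theorem holds even where noise in the exact tangent space cannot be removed. Take $\mathcal M=\mathbb S^2\times\Gamma$, where $\Gamma$ is an analytic curve spanning many dimensions. Under isotropic tangent noise, a whole circle on $\mathbb S^2$ explains a noisy sample equally well. Under the estimated noise with $q=3$, the input is determined for every finite $k$.

> **Takeaway.** Convergence of the estimated covariance does not make the noise hide anything.

### 4.3 Arbitrary Data

**The cost of a large radius.** *Without a manifold, how much accuracy does certification cost?* Fix the training set, and let the test pair $(X,Y)$ have any law. Define

$$\mathrm{CAcc}^*(r)=\sup_{f,\sigma}\Pr\big[g(X)=Y,\ r(X)\ge r\big].$$

The *signature* of an input is $R(x)=(\Sigma_x,\,P_{V_x^\perp}x)$, where $P$ denotes orthogonal projection. For a statistic $Z$, let $\mathrm{Acc}(Z)=\mathbb E\max_c\Pr[Y=c\mid Z]$ be the best accuracy of a prediction from $Z$.

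**Theorem 3 (Certified accuracy at large radii).** *For every Borel covariance field $x\mapsto\Sigma_x$ with finitely many values, $\mathrm{CAcc}^*(r)$ decreases to $\mathrm{Acc}(R(X))$ as $r\to\infty$. If $C=2$, or if distinct covariances have distinct ranges, the same holds for the one-sided radius $\sigma\Phi^{-1}(p_A)$.*

For isotropic RS the signature is constant, and the limit is the frequency of the largest class.

For manifold smoothing on data with a Lebesgue density, the signature determines $N_k(x)$ (Lemma A.7). So $\mathrm{CAcc}^*(r)$ is at least the accuracy of the $k$-nearest-neighbor vote, at every radius and in every dimension. The expectation of that accuracy tends to the Bayes accuracy when $k\to\infty$ and $k/n\to0$ (Stone, 1977).

> **Takeaway.** Any function of the signature can be certified at any radius.

### 4.4 Data with Ambient Noise

**Effective noise level.** *What if the manifold is flat, or only approximate?* Let the training and test inputs be independent with density $e^{-U}$ on $\mathbb R^d$, where $U\in C^2$. Assume that for some $F\in\mathbb R^{d_0\times d}$ and $\beta\ge0$,

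$$FX\text{ is Gaussian with covariance }I_{d_0},\qquad \nabla^2U\succeq F^\top F-\beta I.\tag{2}$$

Every nondegenerate Gaussian satisfies (2) with $d_0=d$ and $\beta=0$, however fast its spectrum decays. So does log-concave data on an $m$-dimensional plane plus isotropic Gaussian noise of any positive size, with $d_0=d-m$ and $\beta=0$. Positive $\beta$ allows densities that are not log-concave.

**Theorem 4 (Effective noise level).** *Assume (2), fix $\alpha\in(0,1)$, and put*

$$s=\sqrt{d_0}-\sqrt{k-1}-\sqrt{2\log\big(\tbinom nk/\alpha\big)},\qquad \frac1{\sigma_{\rm eff}^2}=\frac{s^2}{k-1}-\beta\max_x\|\Sigma_x\|_2 .$$

*With probability at least $1-\alpha$ over the training set, the following holds provided both quantities are positive. For every square-integrable $C^1$ function $\phi$,*

$$\mathbb E\operatorname{Var}\big(\phi(X)\mid R(X)\big)\le\sigma_{\rm eff}^2\,\mathbb E\big[\nabla\phi(X)^\top\Sigma_X\nabla\phi(X)\big].\tag{3}$$

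*If the class probabilities $\eta_c(x)=\Pr[Y=c\mid X=x]$ are $C^1$, then for every $r$,*

$$\mathrm{CAcc}^*(r)\ge\mathrm{Acc}(X)-\sigma_{\rm eff}\Big(\sum_c\mathbb E\big[\nabla\eta_c(X)^\top\Sigma_X\nabla\eta_c(X)\big]\Big)^{1/2}.\tag{4}$$

The right side of (3) is the variance that manifold noise of level $\sigma_{\rm eff}$ adds to the linearization of $\phi$. For $\beta=0$, fixed $\alpha$ and $k\log n=o(d_0)$,

$$\sigma_{\rm eff}=(1+o(1))\sqrt{(k-1)/d_0},$$

and this constant cannot be improved in (3) (App. A.2.6). For Gaussian data of CelebA size ($d=150{,}528$, $n\le202{,}599$, $k=500$, $\alpha=10^{-3}$), we get $\sigma_{\rm eff}<0.08$ for every spectrum.

**A linear construction.** When $n<d_0$, one linear layer suffices, at every $\sigma$.

**Proposition 5.** *Let the inputs be independent copies of $X=(Z,\varepsilon W)$, where $Z$ has finite covariance, $W\sim\mathcal N(0,I_{d_0})$ is independent of $Z$, and $\varepsilon>0$. If $n<d_0$, a linear map $\Lambda$ computed from the training inputs by least squares has the following properties.*

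1. *For every $f$, the base classifier $f\circ\Lambda$ has $p_A(x)=1$ for all $x$, $k$, $q$ and $\sigma$.*
2. *Averaged over training and test inputs, the $Z$-block of $\Lambda X-X$ has mean zero and covariance $\frac{n-1}{d_0-n}\operatorname{Cov}(Z)$.*

> **Takeaway.** Faint noise in the training data exposes the perturbation much as curvature does.

## 5 Discussion and Conclusion

**Discussion.** A manifold smoothing certificate describes $f$ on the affine subspace $x+V_x$. In the settings of Theorems 1(a) and 2, the noise around different inputs is supported on essentially disjoint sets, so the certificates do not constrain one another. Certified accuracy under manifold noise therefore cannot be compared with certified accuracy under isotropic noise, and it is unsafe as a training target. A conclusion about semantic robustness needs a further assumption on $f$, or a sound adaptive scheme such as those in Sec. 2.

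**Limitations.** We do not claim that the networks tested by Niazi et al., which were not trained on this noise, exploit the effect. The denoisers of Theorems 1 and 2 use the exact manifold, and we bound neither their cost nor their conditioning. We do not know the sharp dimension condition in Theorem 2.

Theorems 3 and 4 allow large $\sigma$. When two covariances share a range, the margin $p_A-p_B$ in Theorem 3 may be too small for a practical Monte Carlo test.

Niazi et al. also floor eigenvalues at $10^{-6}$. Flooring nonzero eigenvalues does not affect Theorems 1 and 2. We omit the nominal $k$-th direction, whose eigenvalue is zero before flooring.

**Summary.** On a curved manifold, full-basis noise can be removed exactly up to the threshold $k=d-m$. In high dimension, truncated noise on an analytic manifold can be removed for every $k$. In these regimes the certificate alone implies no robustness along the data manifold.

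## References

- G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, E. Riegler. Lossless analog compression. *IEEE Trans. Inf. Theory*, 2019.
- M. Alfarra, A. Bibi, P. Torr, B. Ghanem. Data dependent randomized smoothing. *UAI*, 2022.
- K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- J. Bunch, C. Nielsen, D. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numer. Math.*, 1978.
- N. Carlini et al. Is private learning possible with instance encoding? *IEEE S&P*, 2021.
- L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. AMS*, 2002.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
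- A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.
- F. Eiras et al. ANCER: Anisotropic certification via sample-wise volume maximization. *TMLR*, 2022.
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, M. Lécuyer. Adaptive randomized smoothing. *NeurIPS*, 2024.
- D. Niazi, A. Anani, B. Schiele, J. Fischer. Randomized manifold smoothing for formal robustness to semantic perturbations. arXiv:2611.36126, 2026.
- K. Ranestad, A. Seigal, K. Wang. A real generalized trisecant trichotomy. arXiv:2409.01356, 2024.
- H. Salman, M. Sun, G. Yang, A. Kapoor, Z. Kolter. Denoised smoothing. *NeurIPS*, 2020.
- C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
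- C. Sun, Y. Mao, M. Müller, M. Vechev. Average certified radius is a poor metric for randomized smoothing. *ICML*, 2025.
- C. Sun, Y. Mao, M. Vechev. Dual randomized smoothing: Beyond global noise variance. *ICLR*, 2026.

## Overview of the Appendix

Sec. A.1 outlines the arguments, and Sec. A.2 proves the results in the order stated.

## A Discussion on Theory

### A.1 Outline of the Proofs

A second explanation of a noisy sample is a solution of an equation whose unknowns are another manifold point and some noise coefficients. For Theorem 1(a), we vary the test input and one training input, and show that the equation has more independent constraints than unknowns.

For Theorem 2, a rank-one update describes the leading eigenspace with $2q$ parameters, whatever the value of $k$. The same count then reduces to the independence of a family of Krylov vectors.

Theorem 3 uses the fact that loud noise reveals its own covariance. In Theorem 4, the difficulty is that the neighbors depend on the input. We handle this through the convexity of the set of inputs with given neighbors.

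### A.2 Detailed Proofs

#### A.2.1 General position and a dimension count

Until Sec. A.2.5, $X\sim\nu$ and $\xi\sim\mathcal N(0,I_d)$ are independent of each other and of the training set. We put $\delta_S=(\Sigma_S^{(q)})^{1/2}\xi$. The exceptional events below are contained in projections of $\sigma$-compact sets, to which Fubini's theorem applies.

**Lemma A.1.**

*(i) Every affine subspace of dimension less than $d_*$ is $\nu$-null.*

*(ii) If $j\in S$ and $|S|\le d_*-m+1$, then almost surely $\dim(T_{x_j}+V_S)=m+|S|-1$.*

*(iii) If $\mathcal M$ is connected and real analytic, then $d_*$ is the dimension of its affine hull.*

*Proof.* (i) If $\nu(a+L)>0$, then $P_{L^\perp}$ is constant on a subset of $\mathcal M$ of positive measure. Its differential along $\mathcal M$ vanishes at the density points of that subset. There $T_x\subset L$, so $\dim L\ge d_*$.

(ii) Start from $x_j+T_{x_j}$ and add the other points one at a time. Before each addition, the affine span has dimension at most $m+|S|-2<d_*$. By (i), the new point lies outside it.

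(iii) If $T_x\subset L$ on a set of positive measure, then by analyticity this holds everywhere. So $\mathcal M$ lies in a translate of $L$. The converse is clear. ∎

**Lemma A.2.** *Let $\mathcal B,\mathcal P$ be $C^1$ manifolds and let $\Psi:\mathcal B\times\mathcal P\to\mathbb R^d$ be $C^1$. For almost every $b\in\mathcal B$, there is no $p$ with $\Psi(b,p)=0$ and $\operatorname{rank}d\Psi(b,p)>\dim\mathcal P$.*

*Proof.* Near such a point, $\dim\mathcal P+1$ coordinates of $\Psi$ have independent differentials. So the zero set is locally contained in a $C^1$ manifold of dimension $\dim\mathcal B-1$. Its projection to $\mathcal B$ is null, and countably many neighborhoods suffice. ∎

**Lemma A.3.** *For each $k$-set $S$, let $L_S$ be a subspace determined by the training set. Suppose that for all $k$-sets $S,S'$, almost surely*

$$x'\in\mathcal M\ \text{ and }\ X+\delta_S\in x'+L_{S'}\quad\Longrightarrow\quad x'=X.\tag{5}$$

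*If $V_S^{(q)}\subset L_S$ for all $S$, then a denoiser exists almost surely.*

*Proof.* Call $x'\in\mathcal M$ a source of $u$ if $u-x'\in\bigcup_{S'}L_{S'}$. Let $\Pi(u)$ be the source of $u$ when there is exactly one. Put $\Pi(u)=u$ on $\mathcal M$, which is consistent with this rule, and let $\Pi$ be constant elsewhere.

The points with a source in a given compact set form a closed set. The points with at least one source, and those with at least two, form $\sigma$-compact sets. Hence $\Pi$ is Borel.

By (5), almost surely $\Pi(X+\delta_S)=X$ for all $S$ simultaneously, including $S=N_k(X)$. Fubini's theorem gives the claim for $\sigma=1$. The laws $\mathcal N(0,\sigma^2\Sigma_x)$ have the same null sets for all $\sigma>0$. ∎

#### A.2.2 Recovery below the threshold

**Lemma A.4.** *Let $|S|=k\le d_*-m$ and $j\in S$. Let $\delta$ be a random vector such that $(X,x_j)$ is independent of $(\delta,(x_i)_{i\in S\setminus\{j\}})$. Almost surely, every representation*

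$$X+\delta=x'+\sum_{i\in S}c_ix_i,\qquad x'\in\mathcal M,\quad \sum_{i\in S}c_i=0,$$

*has $c_j=0$.*

*Proof.* By Lemma A.1(ii), $T_{x_j}+V_S$ almost surely has dimension $m+k-1<d_*$. This subspace is independent of $X$, so almost surely it does not contain $T_X$. Thus

$$\dim(T_X+T_{x_j}+V_S)\ge m+k\qquad\text{almost surely}.\tag{6}$$

Condition on $\delta$ and on the $x_i$ with $i\in S\setminus\{j\}$. Consider

$$\Psi(X,x_j;\,x',c)=X+\delta-x'-\sum_{i\in S}c_ix_i.$$

The pair $(X,x_j)$ ranges over $\mathcal B=\mathcal M^2$ and has a density. The unknowns $(x',c)$ range over a manifold $\mathcal P$ of dimension $m+k-1$.

At a zero with $c_j\ne0$, the derivatives in $X$, $x_j$ and $c$ have ranges $T_X$, $T_{x_j}$ and $V_S$. Under (6), the rank of $d\Psi$ therefore exceeds $\dim\mathcal P$. By Lemma A.2, such a zero exists with probability zero. ∎

*Proof of Theorem 1(a).* We verify (5) with $L_S=V_S$. Suppose that $X+\delta_S=x'+\sum_{i\in S'}c_ix_i$ with $\sum_i c_i=0$.

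For $j\in S'\setminus S$, the vector $\delta_S$ does not involve $X$ or $x_j$. Lemma A.4, applied to $S'$, gives $c_j=0$. Hence the sum lies in $V_S$, and so does $X-x'$.

Write $X=x'+\sum_{i\in S}b_ix_i$ with $\sum_i b_i=0$. Lemma A.4 with $\delta=0$ gives $b_j=0$ for each $j\in S$. Thus $x'=X$. ∎

#### A.2.3 Failure above the threshold

*Proof of Theorem 1(b).* Fix $h$ and put $S_i=N_k(x_i)$. Almost surely, three facts hold for every $i$.

1. We have $i\in S_i$, and $N_k=S_i$ near $x_i$. Indeed, the training points are distinct and there are no distance ties, because points and bisecting hyperplanes are null by Lemma A.1(i).
2. We have $T_{x_i}+V_{S_i}=\mathbb R^d$. This is Lemma A.1(ii), applied to all index sets of size $d-m+1\le k$.
3. The point $x_i$ is a density point of $\{h=h(x_i)\}$ in $\mathcal M$, by Lebesgue's density theorem.

Suppose that $f$ perfectly certifies $h$, and let $E_i=\{u\in\mathbb R^d:f(u)=h(x_i)\}$. We claim that $E_i$ has Lebesgue density one at $x_i+v_0$ for every $v_0\in V_{S_i}$.

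Let $\Theta(x,v)=x+v$ on $\mathcal M\times V_{S_i}$. By fact 1, $f(\Theta(x,v))=h(x)$ for almost every $(x,v)$ with $x$ near $x_i$. By fact 3, $\Theta^{-1}(E_i)$ has density one at $(x_i,v_0)$.

By fact 2, $\Theta$ is a submersion there, so it is a coordinate projection in suitable $C^1$ coordinates. In these coordinates, $\Theta^{-1}(E_i)$ is locally the product of $E_i$ with a Euclidean space. Since $C^1$ changes of coordinates preserve density points, the claim follows.

If $j\in S_i$, then $x_j-x_i\in V_{S_i}$. Both $E_i$ and $E_j$ therefore have density one at $x_j$. They intersect, so $h(x_i)=h(x_j)$.

Finally, a denoiser would yield perfect certification of the indicator of every rational half-space. There are countably many of these, and one of them separates $x_1$ from another of its neighbors. So almost surely no denoiser exists. ∎

#### A.2.4 Recovery under truncation

Assume the hypotheses of Theorem 2. By Lemma A.1(iii), we may restrict to the affine hull, so that $d=d_*$ and all hyperplanes are $\nu$-null. By Theorem 1(a), we may assume $k>d-m$. Then

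$$k-1\ge d-m\ge\Delta:=2q^2(m+1)-q(m-1).\tag{7}$$

Fix a $k$-set $S$ and $j\in S$. Let $\bar x$ be the mean of the other $k-1$ points, and let $A=\sum_{i\in S\setminus\{j\}}(x_i-\bar x)(x_i-\bar x)^\top$ be their scatter matrix. With $z=x_j-\bar x$ and $\theta=(k-1)/k$,

$$(k-1)\Sigma_S=A+\theta zz^\top.\tag{8}$$

**Eigenvectors.** We use the standard description of a rank-one update (Bunch et al., 1978). Almost surely, every nonzero eigenvalue $\lambda$ of (8) is simple, is not an eigenvalue of $A$, and has eigenvector $(\lambda-A)^{-1}z$.

To see this, induct on the number of points. The nonzero eigenvalues of $A$ are then simple, and almost surely $z$ is orthogonal to none of their eigenvectors. An eigenvector $u$ of (8) satisfies $(\lambda-A)u=\theta\langle z,u\rangle z$. If $Ae=\lambda e$ with $e\neq0$, pairing with $e$ gives $\langle z,u\rangle=0$. Then $u$ is a multiple of $e$, which contradicts $\langle z,e\rangle\ne0$. So $\lambda-A$ is invertible, and the claim follows.

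**Lemma A.5.** *Almost surely, the map*

$$(\tau_i,b_i)_{0\le i<2q}\ \longmapsto\ \sum_{i<2q}A^i(\tau_i+b_iz)$$

*is injective on $(T_{x_j}\times\mathbb R)^{2q}$.*

*Proof.* Fix $x_j$, move it to the origin, and write $T=T_{x_j}$. For a vector $\mu$ and a symmetric matrix $Q$, let $K(\mu,Q)$ be the displayed map with $(z,A)$ replaced by $(\mu,Q)$. Put $\iota(w)=(w,ww^\top)$.

For $(\mu,Q)=\sum_{i\in S\setminus\{j\}}\iota(x_i)$, we have $z=-\mu/(k-1)$ and $A=Q-\mu\mu^\top/(k-1)$. Let $E=T+\mathbb R\mu$. Since $A-Q$ has range in $E$, induction on $l$ gives

$$\sum_{i\le l}A^iE=\sum_{i\le l}Q^iE.$$

So $K(z,A)$ and $K(\mu,Q)$ have the same rank. The maximal minors of $K(\mu,Q)$ are analytic on the connected manifold $\mathcal M^{k-1}$. It suffices to find one configuration at which $K(\mu,Q)$ is injective.

*Step 1: real weights.* We find $w_a\in\mathcal M$ and $t_a\in\mathbb R$ such that $K(\sum_a t_a\iota(w_a))$ is injective. The empty sum gives rank $m$.

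Suppose that $(\mu,Q)$ is a sum of $l$ terms, and that $K=K(\mu,Q)$ has rank at least $m+l$ but is not injective. The ranges of $K$ and $Q$ lie in $L=T+\operatorname{span}(w_1,\dots,w_l)$. This is a proper subspace, because $m+l<2q(m+1)\le d$.

Choose a nonzero $\kappa=(\tau_i,b_i)_i\in\ker K$ whose last nonzero entry has the smallest possible index. Define

$$\ell(w)=b_0+\Big\langle w,\ \sum_{i\ge1}Q^{i-1}(\tau_i+b_i\mu)\Big\rangle.$$

This affine function is not identically zero. If the last index is positive, the sum is the image under $K$ of the shifted sequence, which is nonzero by minimality. If the last index is zero, then $\tau_0+b_0\mu=0$ forces $b_0\ne0$.

Since hyperplanes are null, there is $w\in\mathcal M\setminus L$ with $\ell(w)\neq0$. Put $K_t=K(\mu+tw,\,Q+tww^\top)$. In the derivative of $K_t\kappa$ at $t=0$, every term that begins with $Q$ lies in $L$. The remaining terms give

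$$\lim_{t\to0}K_t\kappa/t\equiv\ell(w)\,w\pmod L.$$

This limit is outside the range of $K$. Hence $K_t$ has larger rank than $K$ for small $t\ne0$. Repeating the step gives an injective map.

*Step 2: integer weights.* By Step 1, some maximal minor of $K(\sum_at_a\iota(w_a))$ is a nonzero polynomial in the weights. Its degree is at most

$$(m+1)\sum_{i<2q}i+2q=\Delta.$$

A nonzero polynomial of degree at most $\Delta$ cannot vanish at all nonnegative integer points with $\sum_at_a\le\Delta$. Choose such a point where the minor is nonzero. Take $t_a$ copies of each $w_a$, and fill the remaining places with $0\in\mathcal M$. By (7), this gives the required configuration of $k-1$ points. ∎

**Lemma A.6.** *Let $\delta$ be a random vector such that $(X,x_j)$ is independent of $(\delta,(x_i)_{i\in S\setminus\{j\}})$. Almost surely, there are no $x'\in\mathcal M$ and nonzero $v\in V_S^{(q)}$ with $X+\delta=x'+v$.*

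*Proof.* Let $\lambda_1,\dots,\lambda_q$ be the leading eigenvalues of (8). They are almost surely nonzero, since the rank is $\min(k-1,d)\ge q$. Put $G_a=(\lambda_a-A)^{-1}$. The subspace

$$L_0=\sum_{a\le q}\big(G_aT_{x_j}+\mathbb RG_az+\mathbb RG_a^2z\big)$$

is independent of $X$ and has dimension at most $q(m+2)<d$. So almost surely $T_X\not\subset L_0$.

Every nonzero $v\in V_S^{(q)}$ has the form $\sum_{a\in J}c_aG_az$, where $J\subset\{1,\dots,q\}$ is nonempty and all $c_a\ne0$. Fix $J$, and condition on $\delta$ and the other points of $S$. We treat the eigenvalues as free unknowns outside the spectrum of $A$, and define

$$\Psi(X,x_j;\,x',c,\lambda)=X+\delta-x'-\sum_{a\in J}c_a(\lambda_a-A)^{-1}(x_j-\bar x).$$

There are $m+2|J|$ unknowns. Put $\rho(t)=\sum_{a\in J}c_a/(\lambda_a-t)$. At a zero coming from a representation $X+\delta=x'+v$, the range of $d\Psi$ contains $T_X$ and

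$$L_1=\rho(A)T_{x_j}+\operatorname{span}\{G_az,\,G_a^2z:a\in J\}\subset L_0.$$

We show that $\dim L_1=m+2|J|$. Suppose that

$$\rho(A)\tau+\sum_{a\in J}(s_aG_a+s_a'G_a^2)z=0,\qquad\tau\in T_{x_j}.$$

Multiplying by $\prod_{a\in J}(\lambda_a-A)^2$ gives $p_1(A)\tau+p_2(A)z=0$, where $p_1\ne0$ and $p_2$ are polynomials of degree less than $2q$. Lemma A.5 forces $\tau=0$ and $p_2=0$. The $\lambda_a$ are distinct, so uniqueness of partial fractions gives $s_a=s_a'=0$.

Since $T_X\not\subset L_1$, the rank of $d\Psi$ exceeds $m+2|J|$. Lemma A.2 and a union over $J$ complete the proof. ∎

*Proof of Theorem 2.* We verify (5) with $L_S=V_S^{(q)}$. Let $X+\delta_S=x'+v$ with $v\in V_{S'}^{(q)}$.

If $S'\ne S$, apply Lemma A.6 to $S'$ with some $j\in S'\setminus S$ and $\delta=\delta_S$. This gives $v=0$. Whether or not $S'=S$, we therefore have $X-x'=v-\delta_S\in V_S^{(q)}$. Lemma A.6 with $\delta=0$ gives $x'=X$. ∎

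#### A.2.5 The limit at large radii

*Proof of Theorem 3.* The function $\mathrm{CAcc}^*$ is nonincreasing. We bound it from both sides.

**Upper bound.** Draw $X'$ from the conditional law of $X$ given $R(X)$, conditionally independently of $(X,Y)$. Then $\Pr[g(X')=Y]\le\mathrm{Acc}(R(X))$.

We also have $\Sigma_{X'}=\Sigma_X$ and $X'-X\in V_X$. By (1), $g(X')=g_X(X')=g(X)$ whenever $\|X'-X\|_X<r(X)$. Hence

$$\mathrm{CAcc}^*(r)\le\mathrm{Acc}(R(X))+\Pr\big[\|X'-X\|_X\ge r\big].$$

The last term tends to zero as $r\to\infty$.

**Separating covariances with a common range.** Let $\Sigma_1,\dots,\Sigma_N$ be the distinct covariances, with ranges $V_i$, and put $\gamma_i=\mathcal N(0,\Sigma_i)$. Fix a range $V$, the set $I_V=\{i:V_i=V\}$, and labels $y=(y_i)_{i\in I_V}$. We construct $f_{V,y}:V\to\mathcal Y$ whose unique most likely value under $\gamma_i$ is $y_i$, for each $i\in I_V$.

If $|I_V|=1$, take a constant. Otherwise $V\neq\{0\}$, and the $\gamma_i$ with $i\in I_V$ are atomless. They are linearly independent, because on a generic line their characteristic functions are $e^{-a_it^2}$ with distinct $a_i$. So there are bounded functions $\psi_j$ with $\int\psi_j\,d\gamma_i=\mathbf 1[i=j]$. For small $\varepsilon>0$, the functions

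$$w_c=\frac1C+\varepsilon\sum_{j\in I_V}\Big(\mathbf 1[y_j=c]-\frac1C\Big)\psi_j$$

are nonnegative and sum to one. The integral $\int w_c\,d\gamma_i$ is largest exactly at $c=y_i$.

For finitely many atomless measures and any such weights, there is a measurable partition $(E_c)_c$ with $\gamma_i(E_c)=\int w_c\,d\gamma_i$ for all $i$ and $c$ (Dvoretzky et al., 1951). Set $f_{V,y}=c$ on $E_c$.

**Lower bound.** Let $h$ be an optimal predictor of $Y$ from the signature. For $u\in\mathbb R^d$, let $V=V(u)$ have the least dimension among the ranges within distance $\sqrt\sigma$ of $u$. Use a fixed rule if there are several such ranges or none. Define

$$f^\sigma(u)=f_{V,y}(P_Vu/\sigma),\qquad y_i=h(\Sigma_i,P_{V^\perp}u)\quad(i\in I_V).$$

Fix $x$ with $\Sigma_x=\Sigma_i$, and write $u=x+\sigma\zeta$ with $\zeta\sim\gamma_i$. The distance from $u$ to $V_i$ is at most $\|x\|$. The distance to any range not containing $V_i$ almost surely grows linearly in $\sigma$. So $\Pr[V(u)=V_i]\to1$ as $\sigma\to\infty$.

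On that event, $P_{V^\perp}u=P_{V_i^\perp}x$. The labels $y$ then depend only on $x$, and $y_i=h(R(x))$. Moreover, the law of $P_{V_i}u/\sigma=\zeta+P_{V_i}x/\sigma$ tends to $\gamma_i$ in total variation.

The class probabilities of $f^\sigma(x+\delta_x)$ thus converge to a vector with a unique maximum at $h(R(x))$. For every $x$, it follows that $g(x)=h(R(x))$ for large $\sigma$, and that $r(x)\to\infty$. Dominated convergence gives $\mathrm{CAcc}^*(r)\ge\mathrm{Acc}(R(X))$ for every $r$.

**The one-sided radius.** This radius is at most $r(x)$, with equality when $C=2$. If distinct covariances have distinct ranges, every $f_{V,y}$ is constant. Then $p_A(x)\to1$, and the one-sided radius also tends to infinity. ∎

#### A.2.6 The effective noise level

**Lemma A.7.** *If the training inputs are independent with a Lebesgue density, then almost surely distinct $k$-sets $S$ give distinct top eigenvalues of $\Sigma_S$. In particular, $\Sigma_x$ determines $N_k(x)$.*

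*Proof.* Given $S\neq S'$, take $j\in S\setminus S'$ and condition on all other points. This fixes $\Sigma_{S'}$ and the matrix $A$ in (8). Let $e$ be a unit top eigenvector of $A$.

The function $t\mapsto\lambda_{\max}(A+tzz^\top)$ is convex and is at least $\lambda_{\max}(A)+t\langle z,e\rangle^2$. It is therefore strictly increasing for $t\ge0$ unless $z\perp e$. So almost every ray from the origin contains at most one $z$ giving a prescribed top eigenvalue, and the set of such $z$ is null. ∎

We use two published inequalities.

- **Davidson and Szarek (2001, Thm. II.13).** For a standard Gaussian $a\times b$ matrix with $b\le a$, the smallest singular value is at least $\sqrt a-\sqrt b-t$, and the largest is at most $\sqrt a+\sqrt b+t$. Each bound fails with probability at most $e^{-t^2/2}$.
- **Brascamp and Lieb (1976, Thm. 4.1).** If a probability density is proportional to $e^{-\widetilde U}$ on a convex set and $\nabla^2\widetilde U\succeq\kappa I$ with $\kappa>0$, then $\operatorname{Var}\phi\le\kappa^{-1}\mathbb E\|\nabla\phi\|^2$. The version for convex sets follows from the whole-space version by adding smooth convex penalties.

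*Proof of Theorem 4.* Let the columns of $H\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $B_S=[x_j]_{j\in S}H$. Then $\Sigma_S=B_SB_S^\top/(k-1)$.

By (2), $FB_S$ is a standard Gaussian $d_0\times(k-1)$ matrix. A union bound shows that, with probability at least $1-\alpha$,

$$\|FB_Sc\|\ge s\|c\|\qquad\text{for all $k$-sets $S$ and all }c.$$

We work on this event and on that of Lemma A.7.

Let $S=N_k(x)$ and $v\in V_x$, and write $v=B_Sc$. The matrix $B_S$ is injective, and $V_x$ is spanned by eigenvectors of $\Sigma_S$. Hence $\|v\|_x^2=v^\top\Sigma_S^+v=(k-1)\|c\|^2$. Also, $\|v\|^2\le\|\Sigma_x\|_2\|v\|_x^2$. So (2) gives, at every point of $\mathbb R^d$,

$$v^\top\nabla^2U\,v\ge\|Fv\|^2-\beta\|v\|^2\ge\sigma_{\rm eff}^{-2}\|v\|_x^2.\tag{9}$$

Conditioning on $R(X)=R(x)$ restricts the density $e^{-U}$ to

$$(x+V_x)\cap\{u:N_k(u)=S\}.$$

This set is convex, because being closer to $x_i$ than to $x_j$ is a half-space condition. In whitened coordinates on $x+V_x$, (9) bounds the Hessian below by $\sigma_{\rm eff}^{-2}I$, and the squared gradient of $\phi$ is $\nabla\phi^\top\Sigma_x\nabla\phi$. Applying the Brascamp–Lieb inequality and averaging over the signature proves (3).

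For (4), put $\bar\eta=\mathbb E[\eta(X)\mid R(X)]$. Then

$$\mathrm{Acc}(X)-\mathrm{Acc}(R(X))=\mathbb E\big[\max_c\eta_c(X)-\max_c\bar\eta_c\big]\le\big(\mathbb E\|\eta(X)-\bar\eta\|^2\big)^{1/2}.$$

Apply (3) to each $\eta_c$ and use Theorem 3. ∎

**Sharpness of (3).** Take $X\sim\mathcal N(0,I_d)$, $n=k=o(d)$, and the full basis. Let $\phi(x)=\langle a,x\rangle$ for a unit vector $a\in V_{\{1,\dots,k\}}$. The left side of (3) equals $1$. The bound on the largest singular value gives $a^\top\Sigma_Xa\le(1+o(1))\,d/(k-1)$ with probability tending to one. So the factor $\sigma_{\rm eff}^2$ must be at least $(1-o(1))(k-1)/d$.

#### A.2.7 The linear construction

*Proof of Proposition 5.* Let $F(z,w)=w/\varepsilon$. Let the columns of $H\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put

$$B=[x_1,\dots,x_n]H,\qquad G=FB,\qquad \Lambda=I-BG^+F.$$

The matrix $G$ is standard Gaussian of size $d_0\times(n-1)$, so almost surely $G^+G=I$ and $\Lambda B=0$. Every $\delta_x$ lies in the range of $B$. Hence $\Lambda(x+\delta_x)=\Lambda x$, which proves the first claim.

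The $Z$-block of $\Lambda X-X$ is $-B_ZG^+W$, where $B_Z$ is the $Z$-block of $B$. The three factors are independent, and $W$ has mean zero. The inverse Wishart mean gives

$$\mathbb E\big[G^+WW^\top(G^+)^\top\big]=\mathbb E\big[(G^\top G)^{-1}\big]=\frac{I}{d_0-n}.$$

Together with $\mathbb E[B_ZB_Z^\top]=(n-1)\operatorname{Cov}(Z)$, this proves the second claim. ∎
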